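# Identifiability of Smooth Transition Autoregressions with Discrete Noise and General Transition Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple regime smooth transition autoregressive (STAR) models are known to be identifiable when the transition function is logistic and the lagged observations have full support. We weaken both assumptions. First, a stationary logistic STAR model with known delay and a continuous marginal distribution is identifiable, with nonsingular information, under every nondegenerate iid noise, including two-point noise. This follows from a theorem on all autoregressions with a meromorphic regression function. Second, when the support of the noise has a finite accumulation point, STAR models are identifiable for every transition function whose characteristic function has a nonzero, exponentially decaying holomorphic extension to a half-strip. Counterexamples show that continuity of the marginal distribution cannot be dropped, that meromorphy cannot be replaced by real analyticity in the general theorem, and that an infinitely differentiable transition function is not enough.

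**Abbreviated title:** Identifiability of smooth transition autoregressions

## 1 Introduction

Least squares theory for a model $X_t=m(X_{t-1},\dots,X_{t-p};\theta^\circ)+\varepsilon_t$ rests on two conditions:
$$m(X_{t-1},\dots,X_{t-p};\theta)=m(X_{t-1},\dots,X_{t-p};\theta^\circ)\ \text{ a.s.}\quad\Longrightarrow\quad\theta=\theta^\circ,\tag{1}$$
$$\lambda^T\dot m(X_{t-1},\dots,X_{t-p};\theta^\circ)=0\ \text{ a.s.}\quad\Longrightarrow\quad\lambda=0,\tag{2}$$
where $\dot m$ is the gradient in the continuous parameters. The first is needed for consistency, and the second is the nonsingularity of the information matrix. In a linear autoregression both hold for every nondegenerate noise. In GARCH models it is enough, as far as the noise is concerned, that its square be nondegenerate (Berkes et al., 2003). Douc et al. (2021) give necessary and sufficient conditions for a broad class of observation-driven models with a linear link.

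Much more is assumed for smooth transition models. Chan and Tong (1986) and Meitz and Saikkonen (2011) treat two regimes by arguing on the support of the lagged observations. Noh and Lee (2015, Theorem 5) prove (1) for the model of McAleer and Medeiros (2008) with any number of regimes. They assume that the transition function is logistic and that $(X_p,\dots,X_1)$ has support $\mathbb R^p$. Recent work on selecting the number of regimes also uses logistic transitions (Mendes, 2026). Results for general analytic systems require noise that is not concentrated on a Lebesgue null set (Musavi et al., 2024).

A proof of (1) has two steps, and each assumption of Noh and Lee serves one of them. The first step passes from almost sure equality to equality of functions. Full support makes it immediate, but excludes contractive models with bounded noise. In particular it excludes the finitely supported noise of a residual bootstrap, under which the observations may lie on a fractal inside a union of hypersurfaces.

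The second step passes from functions to parameters. It requires the dilates and translates of the transition function to be linearly independent, with affine coefficients. Even for constant coefficients, the standard criteria compare Fourier or Laplace transforms, or growth rates, at infinity (Teicher, 1963; Holzmann et al., 2006; Bourouihiya, 2019; Zhang, 2024).

We give a general theorem for each step. Theorem 1 carries out the first for functional-coefficient models with meromorphic coefficients and a given delay. It requires a meromorphic regression function and a continuous marginal distribution, and it allows any nondegenerate iid noise. Theorem 2 carries out the second under a half-strip condition on the characteristic function, with no assumption on its zeros or its ratios. Theorems 3 and 4 apply these results to STAR models. Section 2 gives examples and explains the method, Section 3 states the results, and the Appendix contains the proofs.

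## 2 Examples and motivation

A STAR regression function has the functional-coefficient form of Chen and Tsay (1993). So do the difference of two such functions with the same delay $d$ and the function $\lambda^T\dot m$. The first step therefore asks whether
$$b_0(X_{t-d})+\sum_{1\le j\le n,\ j\ne d}b_j(X_{t-d})X_{t-j}=0\quad\text{a.s.}\tag{3}$$
forces every $b_j$ to vanish. Lags more recent than $d$ can be removed by varying one innovation with the past held fixed, as in Noh and Lee (2015). The difficulty lies in the lags older than $d$. In the first three examples, the noise takes two values with equal probability.

**Example 1.** Let $X_t=X_{t-1}/3+\varepsilon_t$ with $\varepsilon_t=\pm1$. The marginal distribution is continuous, but the quadratic relation $(X_t-X_{t-1}/3)^2=1$ holds. Moreover, $X_t\in[\frac12,\frac32]$ when $\varepsilon_t=1$ and $X_t\in[-\frac32,-\frac12]$ otherwise. Hence $X_{t-1}=R(X_t)$ for a $C^\infty$ function $R$, and (3) has nontrivial smooth solutions. The usual condition for functional-coefficient models, nonsingularity of the conditional second moment matrix given $X_{t-d}$ (Cai et al., 2000), fails.

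**Example 2.** Let $G(x)=1/(1+e^{-x})$, $\varepsilon_t=\pm1$, and $m(x)=\kappa(x-1)\{G(x)-G(-1)\}$. This is a two-regime logistic STAR model with $m(\pm1)=0$. Thus $X_t=\varepsilon_t$ is a stationary solution for every $\kappa$, and $\kappa$ is not identified. Here the marginal distribution is atomic.

**Example 3.** Let $X_t=\arctan(X_{t-1}/2)+\varepsilon_t$ with $\varepsilon_t=\pm\pi/2$. The regression function is a real analytic contraction, and
$$X_{t-1}\sin X_t+2\cos X_t=0 .$$
This is a relation (3) with entire coefficients. It shows that $X_t$ determines all past observations, whose signs determine all past innovations. The marginal distribution is therefore continuous.

Example 3 indicates the approach. If an old lag occurs in (3), the relation can be solved for it. The process can then be run backwards deterministically, and every past innovation becomes a function of one finite-dimensional state. Positive entropy does not rule this out, since deterministic maps can be chaotic.

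When the regression function is meromorphic, however, these functions of the state continue holomorphically around all their singularities. On a smallest complex manifold carrying positive probability, each discrete innovation is then constant, and this is impossible for infinitely many independent variables (Lemma A.1). Example 3 escapes because $\arctan$ has branch points.

The second step can also fail, whatever the noise.

**Example 4.** For $x>0$ put
$$w_n(x)=x^n2^{-n(n-1)/2},\qquad S(x)=\sum_{n\in\mathbb Z}w_n(x),\qquad H(x)=\frac1{S(x)}\sum_{n\ge1}w_n(x),$$
and put $H(x)=0$ for $x\le0$. The odds $H/(1-H)$ increase from $0$ to $\infty$, so $H$ is a distribution function. From $w_n(2x)=2xw_{n-1}(x)$ we get $S(2x)=2xS(x)$ and $H(2x)-H(x)=1/S(x)$. Hence
$$x\{H(2x)-H(x)\}=H(x)-H(x/2),\qquad x\in\mathbb R .$$
Also $1/S(x)=x^n2^{n(n+1)/2}/S(2^nx)$. Choosing $n$ with $2^nx\in[1,2]$ shows that every derivative of $1/S$ is of order $2^{-n^2/2+O(n)}$ as $x\downarrow0$. Since $\sum_{n\ge1}w_n$ is entire, $H$ is $C^\infty$. With $F(x)=H(x+1)$, the identity reads
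$$xF\big(2(x-\tfrac12)\big)-(1+x)F(x-1)+F\big(\tfrac12(x-2)\big)=0 .$$
Any multiple of the left side can be added to a STAR regression function with transition $F$. Such a model is unidentifiable even under Gaussian noise. The construction is modelled on the familiar fact that size-biasing a lognormal law rescales it.

## 3 Identifiability in nonlinear time series

Throughout, $\{X_t:t\in\mathbb Z\}$ is strictly stationary, is adapted to a filtration $\{\mathcal F_t\}$, and satisfies
$$X_t=m(X_{t-1},\dots,X_{t-p})+\varepsilon_t,\qquad\varepsilon_t=\sigma_t\eta_t .\tag{4}$$
The $\eta_t$ are iid, and $\eta_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Call a function on $\mathbb R^k$ *regular meromorphic* if it is a quotient of entire functions on $\mathbb C^k$ whose denominator has no real zeros. We assume one of the following.

- **(E1)** $\sigma_t\equiv1$, and $\eta_t$ is nondegenerate.
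- **(E2)** $\eta_t^2$ is nondegenerate, $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable, and $\sigma_t^2=V(\varepsilon_{t-1},\dots,\varepsilon_{t-q})+\sum_{j=1}^r\rho_j\sigma_{t-j}^2$ with $V$ regular meromorphic.

Condition (E2) covers GARCH and logistic smooth transition GARCH errors. No moments are assumed.

### 3.1 Functional-coefficient autoregressive models

**Theorem 1.** *Suppose that $m$ is regular meromorphic and that the distribution of $X_t$ has no atoms. Let $1\le d\le n$, and let the $b_j$ be regular meromorphic functions on $\mathbb R$. If (3) holds for some $t$, then every $b_j$ vanishes identically.*

**Remark 1.** The order $n$ is unrelated to $p$, and $m$ need not have the functional-coefficient form. The theorem thus applies to overfitted and misspecified models, including logistic STAR, exponential STAR and exponential autoregressive models.

The hypotheses are limited by the examples. By Example 1, the $b_j$ cannot be merely smooth, and the dependence on the other lags cannot be quadratic. By Example 2, atoms cannot be allowed. By Example 3, $m$ cannot be merely real analytic.

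### 3.2 General transition functions

Let $F$ be a distribution function and $\chi(\xi)=\int e^{-\mathrm i\xi x}\,\mathrm dF(x)$. Consider the following condition.

- **(A)** For some $R,a,\kappa>0$, the restriction of $\chi$ to $(R,\infty)$ extends holomorphically to the half-strip $\{\operatorname{Re}\zeta>R,\ |\operatorname{Im}\zeta|<a\}$. The extension is not identically zero and is $O(e^{-\kappa\operatorname{Re}\zeta})$ there.

Under (A), $F$ is real analytic. The logistic, normal, Gumbel, Cauchy and Student distributions satisfy (A), and the first three are regular meromorphic. Condition (A) is preserved by convolution with any law that has exponential tails. In particular, $\chi$ may oscillate and have infinitely many zeros.

**Theorem 2.** *Suppose that $F$ satisfies (A). Let $(\gamma_i,c_i)$, $1\le i\le k$, be distinct points of $(0,\infty)\times\mathbb R$, and put $F_i(x)=F(\gamma_i(x-c_i))$. Then each of the families*
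$$\{1,\ x\}\cup\{F_i,\ xF_i:1\le i\le k\},\qquad\{1\}\cup\{F_i,\ F_i',\ xF_i':1\le i\le k\}$$
*is linearly independent.*

**Remark 2.** For logistic $F$, the first assertion is the linear independence lemma of Noh and Lee (2015). Example 4 shows that it fails for some $C^\infty$ distribution functions. The second assertion implies that the functions $F_i'$, $F_i''$, $xF_i''$ are linearly independent. Thus every location–scale family satisfying (A) is first-order identifiable in the sense of Ho and Nguyen (2016).

### 3.3 Multiple regime smooth transition autoregressive models

For $x\in\mathbb R^p$ write $\mathbf x=(1,x_1,\dots,x_p)^T$, and let
$$m(x;\theta)=\beta_0^T\mathbf x+\sum_{i=1}^M\beta_i^T\mathbf x\,F(\gamma_i(x_d-c_i)),\qquad\beta_i=(\phi_{i0},\dots,\phi_{ip})^T .\tag{5}$$
The parameter $\theta$ includes $M\ge0$ and $d\in\{1,\dots,p\}$. For $1\le i\le M$ we require $\beta_i\ne0$, $\gamma_i>0$, and distinct pairs $(\gamma_i,c_i)$. Parameters that differ only in the labels of the regimes are regarded as equal. We take $m=m(\cdot\,;\theta^\circ)$ in (4), with $M^\circ\ge1$.

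**Theorem 3.** *Suppose that $F$ satisfies (A) and that one of the following holds.*

- *(a) The support of $\eta_t$ has a finite accumulation point.*
- *(b) $F$ is regular meromorphic, $X_t$ has no atoms, and only parameters with $d=d^\circ$ are considered.*

*Then (1) holds. Moreover, (2) holds if $F$ is logistic, or if for each $i\ge1$ there is a lag $j\in\{1,\dots,p\}\setminus\{d^\circ\}$ with $\phi^\circ_{ij}\ne0$.*

The absence of atoms can be deduced from a condition on the parameters alone. For logistic transitions, the same condition identifies the delay.

**Theorem 4.** *Suppose that (E1) and (A) hold, that $d^\circ<p$, and that*
$$\phi^\circ_{0p}+\sum_{i=1}^{M^\circ}\phi^\circ_{ip}F(\gamma_i^\circ(x-c_i^\circ))\ne0\qquad\text{for all }x\in\mathbb R .$$
*Then either condition (a) of Theorem 3 holds or $X_t$ has no atoms. If $F$ is logistic, then (1) holds with the delay unknown, and (2) holds.*

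**Remark 3.** Theorem 1 cannot identify the delay. Suppose that $X_t=m(X_{t-1})+\varepsilon_t$ with $m$ entire and $\varepsilon_t=\pm1$. Linear interpolation between the two values $m(X_{t-2})\pm1$ of $X_{t-1}$ gives $m(X_{t-1})=b_0(X_{t-2})+b_1(X_{t-2})X_{t-1}$ with $b_0,b_1$ entire. Whether the delay of a STAR model is identified under discrete noise, outside Theorem 4, is left open. Nor do we classify the atomic stationary solutions for which (1) fails.

## Appendix

**Proof of Theorem 1.** A nonzero regular meromorphic function on $\mathbb R$ has countably many zeros. It is therefore almost surely nonzero at $X_s$, for every $s$.

Suppose that $b_j\not\equiv0$ for some $1\le j<d$, and take the smallest such $j$. Then (3) expresses $X_{t-j}$ through older observations. So $\eta_{t-j}$ is both $\mathcal F_{t-j-1}$-measurable and independent of $\mathcal F_{t-j-1}$. It is then degenerate, a contradiction.

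Suppose next that $b_j\not\equiv0$ for some $j>d$. Take the largest such $j$ and put $k=j-d$. Solving (3) for $X_{t-j}$ and using stationarity gives
$$X_{s-k}=R(X_s,\dots,X_{s-k+1})\quad\text{a.s. for all }s.\tag{A.1}$$
Here $R$ is a quotient of entire functions whose denominator is almost surely nonzero at this argument.

Under (E1), put $Z_t=(X_t,\dots,X_{t-L})$ with $L=p+k$. The only coordinate of $Z_{t-1}$ missing from $Z_t$ is given by (A.1). Thus $Z_{t-1}=B(Z_t)$ and $\eta_t=X_t-m(X_{t-1},\dots,X_{t-p})=h(Z_t)$, with $B$ and $h$ as in Lemma A.1 below. By that lemma $\eta_t$ is degenerate, a contradiction.

Under (E2), we may assume that $r=0$ or $\rho_r\ne0$. Put
$$Z_t=(X_t,\dots,X_{t-L};\ \varepsilon_t,\dots,\varepsilon_{t-q-1};\ \sigma_t^2,\dots,\sigma^2_{t-r}),\qquad L=p+q+k+2 .$$
Three coordinates of $Z_{t-1}$ are missing from $Z_t$. We obtain $X_{t-L-1}$ from (A.1), $\varepsilon_{t-q-2}$ from (4), and $\sigma^2_{t-r-1}$ from the variance equation at time $t-1$. Each is a quotient of entire functions of $Z_t$ with an almost surely nonzero denominator, and so is $\eta_t^2=\varepsilon_t^2/\sigma_t^2$. By Lemma A.1, $\eta_t^2$ is degenerate, again a contradiction.

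Hence $b_j\equiv0$ for all $j\ge1$. Then $b_0(X_{t-d})=0$ almost surely, so $b_0\equiv0$. ∎

**Lemma A.1.** *Let $B=(B_1,\dots,B_k)$ and $h$ be quotients of entire functions on $\mathbb C^k$ with a common denominator $D$. Let $Z_t$, $t\le0$, be random vectors such that $D(Z_t)\ne0$ and $Z_{t-1}=B(Z_t)$ almost surely. If the variables $\xi_t=h(Z_t)$, $t\le0$, are iid, then they are degenerate.*

**Proof.** We use two standard facts about a proper analytic subset of a connected complex manifold (Chirka, 1989, Chapter 1). Its complement is connected, and it is a countable union of connected submanifolds of smaller dimension.

Among the connected, locally closed complex submanifolds $N\subset\mathbb C^k$ with $P(Z_0\in N)>0$, choose one of least dimension. Points and $\mathbb C^k$ itself are allowed. Put $\Omega=\{Z_0\in N\}$. By minimality,
$$P(Z_0\in Y)=0\quad\text{for every proper analytic subset $Y$ of a connected open subset of $N$.}\tag{A.2}$$

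Define $N_0=N$ and $N_{n+1}=\{z\in N_n:D(B^nz)\ne0\}$, where $B^n$ is the $n$th iterate. By induction, $B^n$ is holomorphic on $N_n$, and almost surely on $\Omega$ we have $Z_0\in N_{n+1}$ and $Z_{-n}=B^nZ_0$. In particular $N_{n+1}$ is nonempty. It is thus the complement of a proper analytic subset of $N_n$, and so it is connected. The function $h_n=h\circ B^n$ is holomorphic on $N_{n+1}$, and $\xi_{-n}=h_n(Z_0)$ almost surely on $\Omega$.

Suppose that $\xi_0$ is nondegenerate. Let $A$ be its countable set of atoms, and let $\pi_*=\sup_xP(\xi_0=x)<1$. If $h_n$ were constant for infinitely many $n$, independence would give $P(\Omega)\le\pi_*^j$ for every $j$, which is impossible.

Hence there are $n_0<\dots<n_k$ for which $h_{n_i}$ is nonconstant. Its level sets are proper analytic subsets of the connected manifold $N_{n_i+1}$. By (A.2), $\xi_{-n_i}\notin A$ almost surely on $\Omega$.

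The map $(h_{n_0},\dots,h_{n_k})$ from $N_{n_k+1}$ to $\mathbb C^{k+1}$ has rank at most $k$. The set on which its rank is not maximal is a proper analytic subset, and is negligible by (A.2). By the constant rank theorem, the remaining set is covered by countably many open sets, on each of which one component is a holomorphic function of the others. So, for some $i$ and some Borel function $g$, the event
$$\xi_{-n_i}=g(\xi_{-n_j}:j\ne i),\qquad\xi_{-n_i}\notin A$$
has positive probability. By independence and Fubini's theorem its probability is zero, a contradiction. ∎

**Proof of Theorem 2.** *Step 1: a differential equation.* Put $\chi_i(\xi)=e^{-\mathrm ic_i\xi}\chi(\xi/\gamma_i)$. Away from $\xi=0$, the distributional Fourier transforms of $F_i'$ and $F_i$ are $\chi_i$ and $\chi_i/(\mathrm i\xi)$, and those of polynomials vanish. Multiplication by $x$ corresponds to $\mathrm i\,\mathrm d/\mathrm d\xi$.

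If $\sum_i\{w_iF_i+(u_i+v_ix)F_i'\}$ is constant, with real coefficients, then for large $\xi$
$$\sum_i\big\{\mathrm iv_i\chi_i'(\xi)+(u_i-\mathrm iw_i/\xi)\chi_i(\xi)\big\}=0 .\tag{A.3}$$
If $\sum_i(u_i+v_ix)F_i$ is affine, we obtain (A.3) with $w_i=v_i$. It therefore suffices to show that (A.3) forces all $u_i,v_i,w_i$ to vanish.

Suppose not. Discard the indices whose three coefficients vanish, and rescale $\xi$ so that the largest remaining $\gamma_i$ is $1$. Choose $1<\lambda\le\Lambda$ such that $1/\gamma_i\in[\lambda,\Lambda]$ whenever $\gamma_i<1$. By analytic continuation, for $\operatorname{Re}\zeta$ large and $|\operatorname{Im}\zeta|<a/\Lambda$,
$$\mathrm iQ(\zeta)\chi'(\zeta)+\{P(\zeta)-\mathrm iW(\zeta)/\zeta\}\chi(\zeta)=E(\zeta).\tag{A.4}$$
Here
$$Q=\sum_{\gamma_i=1}v_ie^{-\mathrm ic_i\zeta},\qquad P=\sum_{\gamma_i=1}(u_i+c_iv_i)e^{-\mathrm ic_i\zeta},\qquad W=\sum_{\gamma_i=1}w_ie^{-\mathrm ic_i\zeta},$$
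and $E$ is a combination, with bounded coefficients, of the $\chi(\zeta/\gamma_i)$ and $\chi'(\zeta/\gamma_i)$ with $\gamma_i<1$. The $c_i$ in these sums are distinct, so $Q,P,W$ do not all vanish identically. Let $T$ be the first of $Q,P,W$ that does not.

*Step 2: a contour.* Fix $\nu\in(1,\lambda)$, and then $\alpha\in(0,\frac12)$ with $(1-2\alpha)\nu>1$. Choose $s\in(0,\frac12)$ so small that $\varrho=2(\Lambda+2)s/a$ satisfies $\varrho<1$ and
$$\frac2\pi\arcsin\frac{1-\varrho}{1+\varrho}\ge1-\alpha .$$
Let $\Gamma$ be the path given by Lemma A.2 below for $T$, $P$, this $s$, and $\omega=\alpha\kappa/4$, starting far to the right. Put
$$\mu(r)=\sup\{|\chi(\zeta)|:\zeta\in\Gamma,\ \operatorname{Re}\zeta\ge r\}.$$
By (A) and the identity theorem, $0<\mu(r)\le Ce^{-\kappa r}$. Constants $C$ below do not depend on $r$, $\zeta$ or $z$.

We use the Beurling–Nevanlinna theorem (Ransford, 1995, Section 4.5). It states that if $u\le0$ is subharmonic in the unit disc and $u\le-1$ on a curve joining the centre to the boundary, then
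$$u(z)\le-\frac2\pi\arcsin\frac{1-|z|}{1+|z|}.$$
Let $|\operatorname{Im}w|\le(\Lambda+1)s$ with $\operatorname{Re}w$ large. Consider the disc of radius $a/2$ centred at a point of $\Gamma$ with real part $\operatorname{Re}w$. On this disc $|\chi|\le1$, and $\Gamma$ joins its centre to its boundary. Applying the theorem to a multiple of $\log|\chi|$ gives
$$|\chi(w)|\le\mu(\operatorname{Re}w-a/2)^{1-\alpha}.$$
Cauchy's estimate on discs of radius $s$ bounds $\chi'$ in the same way. Hence $|E(z)|\le C\mu(\lambda\operatorname{Re}z-a)^{1-\alpha}$ for $z\in\Gamma$ with large real part.

Now let $r$ be large, let $\zeta\in\Gamma$ with $\operatorname{Re}\zeta\ge r$, and let $z$ equal or follow $\zeta$ on $\Gamma$. By Lemma A.2(ii), $\lambda\operatorname{Re}z-a\ge\max(\nu r,\operatorname{Re}z)$. Therefore
$$|E(z)|\le C\mu(\nu r)^{1-2\alpha}e^{-\alpha\kappa\operatorname{Re}z}.\tag{A.5}$$

*Step 3: a bound on the decay.* We claim that, for all large $r$,
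$$\mu(r)\le C\mu(\nu r)^{1-2\alpha}.\tag{A.6}$$
If $Q\equiv0$, the coefficient of $\chi$ in (A.4) has modulus at least $1/(C|\zeta|)$ far out on $\Gamma$. Then (A.6) follows from (A.5) with $z=\zeta$.

If $Q\not\equiv0$, put $g=\mathrm i(P-\mathrm iW/\zeta)/Q$, so that (A.4) becomes $\chi'=g\chi-\mathrm iE/Q$. By Lemma A.2, integrating along $\Gamma$,
$$\Big|\operatorname{Re}\int_\zeta^zg\Big|\le\omega\operatorname{Re}z+C\log\operatorname{Re}z+C\le\tfrac12\alpha\kappa\operatorname{Re}z+C .$$
In particular $\chi(z)\exp(-\int_\zeta^zg)\to0$ as $z\to\infty$ along $\Gamma$. Variation of constants gives
$$\chi(\zeta)=\mathrm i\int_\zeta^\infty\exp\Big(-\int_\zeta^zg\Big)\frac{E(z)}{Q(z)}\,\mathrm dz .$$
Since $|Q|$ is bounded below on $\Gamma$, (A.5) again yields (A.6).

Finally, put $\ell(r)=-\log\mu(r)$. By (A.6), $(1-2\alpha)\ell(\nu r)\le\ell(r)+C$. For a fixed large $r$, iteration gives
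$$\ell(\nu^nr)=O\big((1-2\alpha)^{-n}\big)=o(\nu^n).$$
This contradicts $\ell(r)\ge\kappa r-C$. ∎

**Lemma A.2.** *Let $T\not\equiv0$ and $P$ be real linear combinations of the functions $e^{-\mathrm ic_i\zeta}$, where the finitely many $c_i$ are real. Let $0<s<\frac12$ and $\omega>0$. There are a constant $K$ and a path $\Gamma$ in the strip $|\operatorname{Im}\zeta|\le s$, starting as far to the right as desired and tending to $+\infty$, with the following properties.*

1. *(i) $\inf_\Gamma|T|>0$.*
2. *(ii) The part of $\Gamma$ above any unit interval has length at most $K$, and $\operatorname{Re}z\ge\operatorname{Re}\zeta-K$ whenever $z$ follows $\zeta$.*
3. *(iii) $\big|\operatorname{Im}\int_\zeta^zP/T\big|\le\omega\operatorname{Re}z+K$ whenever $z$ follows $\zeta$, the integral being taken along $\Gamma$.*

**Proof.** Every sequence of real translates of $T$ has a subsequence that converges locally uniformly to a nonzero exponential sum. Hurwitz's theorem then gives two facts. The number of zeros of $T$ in $[t,t+1]\times[-2,2]$ is bounded uniformly in $t$. For each $\epsilon>0$, $|T|$ is bounded below on the points of $|\operatorname{Im}\zeta|\le1$ at distance at least $\epsilon$ from the zeros.

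Choose $y\in(0,s/2)$ with $T(\mathrm iy)\ne0$, and let $\delta>0$ be small. Almost periods are relatively dense, so there are $\tau_0<\tau_1<\cdots$ such that $|e^{-\mathrm ic_i\tau_n}-1|<\delta$ for all $i$ and $n$. We may take $\tau_0$ as large as desired, and the gaps $\tau_{n+1}-\tau_n$ bounded and at least $1$.

For small $\delta$ we have $|T(\tau_n+\mathrm iy)|\ge|T(\mathrm iy)|/2$. The points $\tau_n+\mathrm iy$ are therefore at distance at least $\epsilon_0$ from the zeros, with $\epsilon_0>0$ independent of $\delta$. Surround each zero in $|\operatorname{Im}\zeta|\le2$ by a disc of radius $\epsilon$. Choose $\epsilon$, independently of $\delta$, so small that every connected cluster of discs has diameter less than $\min(\epsilon_0,s)/2$.

Start at $\tau_n+\mathrm iy$ and follow the line $\operatorname{Im}\zeta=y$ to the right, going round each cluster along its outer boundary. Stop on first reaching the line $\operatorname{Re}\zeta=(\tau_n+\tau_{n+1})/2$. The resulting arc has length at most $C(\tau_{n+1}-\tau_n)$, and $|T|\ge1/C$ on it, with $C$ independent of $\delta$. Continue to $\tau_{n+1}+\mathrm iy$ along the mirror image of this arc under
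$$\zeta\mapsto\zeta^*=\tau_n+\tau_{n+1}-\bar\zeta ,$$
and call the complete arc $\Gamma_n$.

Since the coefficients are real, we have, uniformly in the strip,
$$T(\zeta^*)=\overline{T(\zeta)}+O(\delta),\qquad P(\zeta^*)=\overline{P(\zeta)}+O(\delta).$$
For small $\delta$, $|T|$ is thus bounded below on the second half of $\Gamma_n$ as well. The integral of $P/T$ over the second half is the complex conjugate of the integral over the first, up to $O(\delta(\tau_{n+1}-\tau_n))$. The implied constants do not depend on $\delta$ or $n$, so we may fix $\delta$ such that
$$\Big|\operatorname{Im}\int_{\Gamma_n}P/T\Big|\le\omega(\tau_{n+1}-\tau_n)\qquad\text{for all }n.$$
Let $\Gamma$ be the concatenation of the $\Gamma_n$. Properties (i) and (ii) hold by construction. For (iii), sum over the complete arcs between $\zeta$ and $z$; the two incomplete arcs contribute a bounded amount. ∎

**Proof of Theorem 3.** Let $g$ be either $m(\cdot\,;\theta)-m(\cdot\,;\theta^\circ)$ or $\lambda^T\dot m(\cdot\,;\theta^\circ)$, and suppose that $g(X_{t-1},\dots,X_{t-p})=0$ almost surely. We first show that $g\equiv0$ on $\mathbb R^p$.

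Under (b), this is Theorem 1. Under (a), we use the conditioning argument of Noh and Lee (2015). Given $\mathcal F_{t-2}$, the support of $X_{t-1}$ has a finite accumulation point. Since $g$ is real analytic, $g(x_1,X_{t-2},\dots,X_{t-p})=0$ almost surely for every $x_1$. Repeating the argument for $X_{t-2},\dots,X_{t-p}$ gives $g\equiv0$.

Consider (1). Suppose that $M=0$ or $d\ne d^\circ$. Then $m(x;\theta)$ is affine in $x_{d^\circ}$ when the other coordinates are fixed. Theorem 2 gives $\beta_i^{\circ T}\mathbf x\equiv0$ for $i\ge1$, a contradiction. Hence $M\ge1$ and $d=d^\circ$. Fix the coordinates other than $x_d$, and apply Theorem 2 to the union of the two sets of pairs $(\gamma_i,c_i)$. The affine parts of the two models agree, as do the coefficients belonging to each pair. Since the fixed coordinates are arbitrary, $\theta=\theta^\circ$.

For (2), omit the superscript $\circ$. We have $\partial F_i/\partial c_i=-F_i'$ and $\partial F_i/\partial\gamma_i=(x_d-c_i)F_i'/\gamma_i$. The identity $g\equiv0$ therefore reads
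$$\lambda_0^T\mathbf x+\sum_{i=1}^M\big\{\lambda_i^T\mathbf x\,F_i(x_d)+\beta_i^T\mathbf x\,(u_i+v_ix_d)F_i'(x_d)\big\}=0,\tag{A.7}$$
where $(u_i,v_i)$ is an invertible linear function of the components of $\lambda$ belonging to $(\gamma_i,c_i)$. It suffices to prove that all $u_i=v_i=0$, because Theorem 2 then gives $\lambda_0=\dots=\lambda_M=0$.

For a lag $j\ne d$, apply the second assertion of Theorem 2 to the coefficient of $x_j$ in (A.7). This gives $\phi_{ij}u_i=\phi_{ij}v_i=0$ for all $i\ge1$, which settles the case where each regime has such a lag with $\phi_{ij}\ne0$.

For logistic $F$, we use the pole argument familiar from neural networks (Albertini et al., 1993; Fefferman, 1994). Fix the coordinates other than $x_d$ so that no $\beta_i^T\mathbf x$, $i\ge1$, vanishes identically in $x_d$. The $i$th term in (A.7) is then $\ell_iF_i+q_iF_i'$, where $\ell_i$ and $q_i$ are each either zero or a polynomial with no nonreal zeros.

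Suppose that some $(\ell_i,q_i)$ is nonzero, and among such indices choose one with the largest $\gamma_i$. At the point $c_i+\mathrm i\pi/\gamma_i$, $F_i$ has a simple pole and $F_i'$ a double pole, while all other terms are holomorphic. Hence $q_i$ vanishes at this nonreal point, so $q_i\equiv0$. The same reasoning then gives $\ell_i\equiv0$, a contradiction. Thus every $q_i$ vanishes, and $u_i=v_i=0$. ∎

**Proof of Theorem 4.** By Theorem 3, we may assume that condition (a) fails. The noise then has a countable set $\mathcal E$ of atoms, with probabilities $p_e$ that sum to one, and $|\mathcal E|\ge2$. By hypothesis, the maps
$$\Phi_u(z)=(m(z)+u,\ z_1,\dots,z_{p-1}),\qquad u\in\mathbb R,$$
are real analytic diffeomorphisms of $\mathbb R^p$. Let $\mathcal G$ be the countable group generated by $\{\Phi_e:e\in\mathcal E\}$. For distinct $e,e'\in\mathcal E$, it contains $\Phi_e\Phi_{e'}^{-1}$, which is the translation $\tau$ of the first coordinate by $e-e'$. The law $\mu$ of $(X_t,\dots,X_{t-p+1})$ satisfies
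$$\mu(C)=\sum_{e\in\mathcal E}p_e\,\mu(\Phi_e^{-1}C).\tag{A.8}$$

Let $g$ be real analytic, and suppose that $H=\{g=0\}$ has positive measure. Partition $\bigcup_{\psi\in\mathcal G}\psi^{-1}H$ into classes according to the set $\{\psi\in\mathcal G:\psi z\in H\}$. The classes are Borel sets, $\mathcal G$ permutes them, and each is contained in $H$ or disjoint from it.

Some class has positive measure. Indeed, a real analytic set is a countable union of connected analytic submanifolds (Bierstone and Milman, 1988). Among such submanifolds of $H$ with positive measure, take one, $N$, of least dimension. Each $g\circ\psi$ vanishes either on all of $N$ or on a $\mu$-null subset of it. So almost all points of $N$ belong to a single class.

Let $\mathcal C$ be the finite family of classes of maximal measure. By (A.8), each $\Phi_e^{-1}$ maps $\mathcal C$ into itself, so $\mathcal G$ permutes $\mathcal C$. In particular, some $C\in\mathcal C$ is contained in $H$.

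First take $g(z)=z_1-c$. Since $\mathcal C$ is finite, $\tau^nC=C$ for some $n\ge1$. This is impossible for a nonempty $C\subset\{z_1=c\}$. Hence $X_t$ has no atoms.

Now let $F$ be logistic. Condition (2) follows from Theorem 3(b). For (1), take $g=m(\cdot\,;\theta)-m(\cdot\,;\theta^\circ)$ with $\mu(H)=1$. Every class in $\mathcal C$ then lies in $H$, so the whole $\mathcal G$-orbit of some point $z$ lies in $H$. Since $\tau^n\Phi_e=\Phi_{e+n(e-e')}$, we obtain
$$g(\Phi_{u_p}\cdots\Phi_{u_1}z)=0\qquad\text{for all }u_1,\dots,u_p\in e+(e-e')\mathbb Z .$$
In each $u_j$, the left side is real analytic and is built from arithmetic operations and exponentials. Such a function is eventually zero or eventually nonzero (Hardy, 1910, Chapter III). The identity therefore extends, one variable at a time, to all $u\in\mathbb R^p$. The map $u\mapsto\Phi_{u_p}\cdots\Phi_{u_1}z$ is onto $\mathbb R^p$, so $g\equiv0$. The proof of Theorem 3 now gives $\theta=\theta^\circ$. ∎

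**Remark 4.** The choice of a set of least dimension and maximal mass, used in the last proof, goes back to the argument of Furstenberg (1963) that stationary measures of random matrix products charge no proper subspace. Lemma A.1 borrows the least dimension device. It does not require the forward maps to be invertible, which is why Theorem 1 allows overfitted orders.
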